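# When Temporal Planning with Self-Overlap Has an Exact Timed Automata Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Abdulaziz certify unsolvability of temporal planning problems with bounded integer fluents by encoding them as timed automata. They prove that a valid plan in which no action overlaps itself yields an accepting run. We give an encoding for which the converse also holds, and which admits self-overlap. When simultaneous copies of a snap action count as one, as in their definitions, every action with a non-singular duration interval may overlap itself without limit. When copies are counted separately, the same holds for those such actions whose snap actions do not interfere with themselves. Under non-zero separation, our clock count is worst-case optimal among trace-preserving encodings, up to six clocks per action. Under that semantics, unlimited self-overlap of each remaining type of durative action makes planning undecidable or Ackermann-hard.

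## 1 Introduction

A temporal planner searches for a schedule of durative actions that takes an initial state to a goal [7]. When it returns a plan, a validator can check the answer by executing it. When it reports that no plan exists, some other evidence is needed.

Wang and Abdulaziz [15] obtain such evidence from model checking. They translate a problem with $N$ actions into a network of timed automata with $2N$ clocks, and certify unreachability with a verified checker [16]. Their main theorem says that if the problem has a valid plan, then the network can reach its goal location.

That theorem has two limitations. First, the encoding is not exact, because numeric invariants are tested only where an action starts and ends. Second, plans may not contain *self-overlap*, i.e. two concurrent instances of one action. A certificate therefore says nothing about such plans, which may be the only ones (Example 1). The second restriction is motivated by a theorem of Gigante et al. [8]: planning with self-overlap is undecidable if interfering events need only be separated by some positive delay.

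We show that, if the restriction is simply deleted from the definitions of [15], undecidability requires actions of *fixed* positive duration. An action whose duration ranges from $l$ to $u>l$ can be tracked exactly with $4\lfloor u/(u-l)\rfloor+2$ clocks, however many of its instances run at once. Those definitions collect simultaneous snap actions in a set, so coinciding copies count once. We call this the *set convention*. We also treat the stricter *counting convention*, in which coinciding copies can interfere.

Throughout, fluents are bounded integers and duration bounds are rational constants, as in the encoding of [15]. Our contributions are:

- **(Contribution i)** An encoding whose accepting runs have exactly the traces of the valid plans, for arbitrary Boolean and numeric conditions and invariants. Every action may have any finite overlap bound. An action with $l<u$ needs no bound under the set convention, nor under the counting convention if neither of its snap actions interferes with itself (Theorem 1).
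- **(Contribution ii)** The implication of [15] with no assumption on self-overlap. It is an equivalence under $\epsilon$-separation with $\epsilon>0$, and under the set convention when no action has a fixed positive duration (Corollary 1).
- **(Contribution iii)** A worst-case lower bound on the clocks of any trace-preserving encoding. Under non-zero separation we meet it exactly for finite overlap bounds, with $N$ clocks in place of $2N$ in the setting of [15]. Otherwise we are within six clocks per action (Theorem 2).
- **(Contribution iv)** A proof that, under non-zero separation, no other type of durative action can be given unlimited self-overlap by a primitive recursive encoding that preserves solvability. Solvability for the new decidable class is EXPSPACE-complete (Theorem 3).

## 2 Background and Definitions

**Timed Automata.** We use timed automata [1] with bounded variables and urgency, as in [15,16].

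**Definition 1 (Timed automaton).** An automaton has finitely many locations, clocks and integer variables with finite ranges. A transition tests a conjunction of comparisons on variables and of clock constraints $x\bowtie c$, where $c\in\mathbb Q$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. It then updates variables simultaneously and resets some clocks. It is disabled if an update leaves a variable's range. Clocks start at $0$ and delays are rational. No time passes in an *urgent* location. A network interleaves automata that share clocks and variables.

**Definition 2 (Trace of a run).** Transitions may carry a label. The *trace* of a finite run is $(t_0,B_0),\dots,(t_m,B_m)$, where $t_0<\dots<t_m$ are the times of its labelled transitions and $B_i$ is the set of labels at $t_i$. A run from the initial configuration to the location $\mathit{goal}$ is *accepting*. We write $\mathcal T\models\mathrm{EF}\,\mathit{goal}$ if $\mathcal T$ has such a run.

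**Temporal Planning.** Our formalism extends that of [15] with arbitrary conditions and self-overlap.

**Definition 3 (Planning problem).** A problem $\Pi$ has finite sets of propositions, integer fluents and actions. It also has a box $D$ giving a finite range to each fluent, an initial state $I$ within $D$, and a goal condition $G$. A *condition* is a Boolean combination of propositions and comparisons between expressions built from fluents and integers with $+,-,\cdot$.

A *snap action* has a precondition, sets of added and deleted propositions, and numeric updates, at most one per fluent. Each of the $N$ actions $a$ has its own two snap actions $a_{\rm start}$ and $a_{\rm end}$, an invariant condition $a_{\rm inv}$, and a non-empty duration interval $J_a$. The endpoints $0\le l_a\le u_a$ of $J_a$ are rational, and each may be open or closed.

Put $w_a=u_a-l_a$. The action is *flexible* if $w_a>0$, *instantaneous* if $J_a=\{0\}$, and *fixed* otherwise.

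**Definition 4 (Interference).** A snap action *reads* the propositions and fluents in its precondition and in the right-hand sides of its updates. It *writes* those it adds, deletes or updates. Two snap actions, possibly equal, *interfere* if one reads what the other writes, if one adds what the other deletes, or if both update the same fluent.

Under the *set convention* every snap action is *repeatable*. Under the *counting convention* a snap action is repeatable if and only if it does not interfere with itself.

**Definition 5 (Valid plan).** A plan is a finite list of *instances* $(a,s,e)$ with $s,e\in\mathbb Q_{\ge0}$ and $e-s\in J_a$. Such an instance has the *events* $(a_{\rm start},s)$ and $(a_{\rm end},e)$. The plan's *trace* $(t_0,B_0),\dots,(t_m,B_m)$ lists the event times in increasing order, each with the set of snap actions occurring then.

Fix a rational $\epsilon\ge0$. The plan is *valid* if:

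- **(V1)** Distinct members of any $B_i$ do not interfere. If $i<j$ and $\alpha\in B_i$ interferes with $\beta\in B_j$, then $t_j-t_i\ge\epsilon$.
- **(V2)** Let $M_0=I$, and let $M_{i+1}$ result from applying the effects of $B_i$ to $M_i$ simultaneously, deletions before additions. Then $M_i$ satisfies the preconditions of $B_i$, all these states lie in $D$, and $M_{m+1}\models G$.
- **(V3)** $M_i\models a_{\rm inv}$ whenever some instance $(a,s,e)$ has $s<t_i\le e$.
- **(V4)** Two instances share an event only if its snap action is repeatable.

The case $\epsilon=0$ is *non-zero separation*. In (V1) we allow $\alpha=\beta$, as the guards of [15] do. The box inferred in [15] is closed under applicable snap actions. Since at most one member of $B_i$ updates each fluent, such a box excludes no plan, whatever its overlap.

**Definition 6 (Overlap bound).** An *overlap bound* $k$ assigns $k_a\in\{1,2,\dots\}\cup\{\infty\}$ to each action. A plan *respects* $k$ if no time lies in $[s,e]$ for more than $k_a$ instances of any $a$. The bound is *admissible* if every action with $k_a=\infty$ is flexible and has two repeatable snap actions.

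The plans of [15] are those respecting $k\equiv1$. On them the two conventions agree.

**Example 1.** An oven can be fired once. The action *heat* has duration $[6,7]$. Its start consumes the initially true proposition *fuel* and adds *hot*, and its end deletes *hot*. The action *bake* has duration $[4,5]$ and invariant *hot*. Its end requires $n<2$ and increments $n$. Initially *hot* is false and $n=0$, and the goal is $n=2$.

Two disjoint bakes take more than $8$ time units, so there is no plan without self-overlap. Yet $(\mathit{heat},0,6)$, $(\mathit{bake},0,4)$, $(\mathit{bake},1,5)$ is valid under both conventions for every $\epsilon\le1$.

## 3 Encoding

Fix an admissible bound $k$. The encoding has a main loop that guesses the trace, and one *monitor* per action that checks durations. A monitor has two operations, Start and End, and is initially empty. We describe everything as a nondeterministic program in which a failed requirement blocks the run.

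**Definition 7 (Slot monitor).** If $k_a<\infty$, the monitor of $a$ has $k_a$ slots, each with an occupancy bit and a clock $x$.

- *Start:* choose a free slot, occupy it, and reset its clock.
- *End:* choose an occupied slot, require $x\in J_a$, and free it. If $\epsilon=0$, also reset $x$.

With unlimited overlap we cannot give each instance a clock. We instead group the events into *batches*, within which successive starts, and successive ends, are less than $w_a$ apart. It then suffices to compare the first end with the first start, and the last end with the last start.

**Definition 8 (Batch monitor).** If $k_a=\infty$, the monitor of $a$ is a queue of at most $2\lfloor u_a/w_a\rfloor+1$ batches, each with two clocks $f$ and $g$.

- *Start:* do one of the following.
  - Append a new batch and reset both of its clocks.
  - Join the newest batch in the queue: require $g<w_a$ and reset $g$.
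- *End:* take the oldest batch in the queue.
  - If this is its first End, require $f\in J_a$. Otherwise require $f<w_a$.
  - Reset $f$.
  - Optionally *close* the batch: require $g\in J_a$ and remove it from the queue.

**Definition 9 (Automaton for a planning problem).** The automaton $\mathcal T(\Pi,k)$ stores the planning state in variables, with ranges from $D$ and initial values from $I$. If $\epsilon>0$, it has a clock $y_\alpha$ for each snap action $\alpha$. It repeats the following *round*.

1. Let time pass. Except in the first round, require that every clock is positive.
2. Require $a_{\rm inv}$ for each action $a$ whose monitor is not empty.
3. Choose a non-empty set $B$ of snap actions. Require that distinct members do not interfere and that all their preconditions hold.
4. If $\epsilon>0$, require $y_\beta\ge\epsilon$ for each $\beta$ that was chosen in an earlier round and interferes with a member of $B$. Then reset $y_\alpha$ for all $\alpha\in B$.
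5. For each $\alpha\in B$ in turn, apply its effects by a transition labelled $\alpha$.
6. For each action $a$, call Start if $a_{\rm start}\in B$, and then End if $a_{\rm end}\in B$. Make the call once if the snap action is not repeatable, and any positive number of times if it is.

Initially and after each round, it may move to $\mathit{goal}$ if $G$ holds and all monitors are empty.

Program points become locations, all urgent except for the one where time passes. One bit per snap action stores $B$, and another records earlier use. A condition is tested by branching over its negation normal form, with $\ne$ split into $<$ and $>$. A queue is a circular buffer, with a bit recording whether its oldest batch has received an End.

The monitor of $a$ has $c_a$ clocks, where
$$c_a=k_a\ \text{ if }k_a<\infty,\qquad c_a=4\lfloor u_a/w_a\rfloor+2\ \text{ if }k_a=\infty .$$
Put $C=\sum_a c_a$. The construction takes time polynomial in $C$ and the size of the input. If $\epsilon>0$ and $k_a=1$, the slot clock and $y_{a_{\rm start}}$ are reset in the same rounds, and neither is read between the two resets. We identify these two clocks.

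## 4 Correctness

**Theorem 1.** *Fix either convention, a rational $\epsilon\ge0$, a problem $\Pi$ and an admissible overlap bound $k$. The accepting runs of $\mathcal T(\Pi,k)$ have exactly the traces of the valid plans that respect $k$. In particular,*
$$\Pi\text{ has a valid plan respecting }k\iff\mathcal T(\Pi,k)\models\mathrm{EF}\,\mathit{goal}.$$
*The automaton has $C$ clocks if $\epsilon=0$, and at most $C+2N$ otherwise. For $k\equiv1$ it has $N$ and $2N$ clocks, respectively.*

*Proof sketch (Appendix A has the full proof).* The main loop checks (V1) and (V2), so the work lies in the batch monitor.

Given a plan, we pair the $i$-th start of an action with its $i$-th end. We begin a new batch at each gap of at least $w_a$ between starts or between ends, and after each period in which the action is idle. The gaps separating batches that are open together fit into two windows of length $u_a$, which bounds the queue.

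Given a run, the small gaps within a batch ensure that every start has an end at a permitted distance, and every end has such a start. These pairs may share events, which repeatability allows. ∎

We can now remove the overlap bound from the statement.

**Corollary 1.** *Allow unrestricted self-overlap. In each of the following cases, an automaton $\mathcal T$ with the stated property can be computed in exponential time.*

*(a) Suppose that $\Pi$ has no fixed action, and that the snap actions of its flexible actions are repeatable, as they always are under the set convention. For any $\epsilon\ge0$, $\Pi$ has a valid plan if and only if $\mathcal T\models\mathrm{EF}\,\mathit{goal}$.*

*(b) If $\epsilon>0$, the same equivalence holds for every $\Pi$, under either convention.*

*(c) For any $\Pi$, any $\epsilon\ge 0$ and any rational $\eta>0$, let $\Pi^\eta$ result from replacing the duration $\{d\}$ of each fixed action by $[d,d+\eta]$. If $\Pi$ has a valid plan under either convention, then $\mathcal T\models\mathrm{EF}\,\mathit{goal}$. If $\mathcal T\models\mathrm{EF}\,\mathit{goal}$, then $\Pi^\eta$ has a valid plan under the set convention.*

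The proof is in Appendix B. Reachability in timed automata is decidable in polynomial space by searching the region graph [1], and storing bounded variables does not change this. Solvability in case (a) is therefore in EXPSPACE. It is in PSPACE when the ratios $u_a/w_a$ are polynomially bounded.

## 5 Lower Bounds

We first show that an encoding with the trace property of Theorem 1 cannot in general use many fewer clocks.

**Theorem 2.** *Let $\Pi$ have only true conditions, no effects, and arbitrary duration intervals with $u_a>0$. Let $k$ be admissible. Any network whose accepting runs have exactly the traces of the valid plans respecting $k$ has at least*
$$\sum_{k_a<\infty}k_a+\sum_{k_a=\infty}4\lceil l_a/w_a\rceil$$
*clocks, even if it uses unlabelled transitions.*

*Proof sketch (Appendix C has the full proof).* We construct a plan with this many starts before a time $\theta$, and all ends after $\theta$. Each start can be moved slightly so that no valid plan respecting $k$ has the resulting trace. With fewer clocks, one of these moves leaves the configuration at $\theta$ unchanged. ∎

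For $k_a=\infty$ we have $c_a=4\lfloor l_a/w_a\rfloor+6$. Thus, for $\epsilon=0$, our encoding exceeds the bound by at most six clocks for each such action.

We next show that admissibility cannot be dropped, even if only solvability is to be preserved. The *type* of a non-instantaneous action records whether it is fixed or flexible, and which of its snap actions are repeatable.

**Theorem 3.** *Let $\epsilon=0$ and allow unrestricted self-overlap. Consider propositional problems whose non-instantaneous actions all have one given type, under a convention in which that type exists. Solvability is:*

*(a) undecidable for every fixed type;*

*(b) undecidable for the flexible type with no repeatable snap action, and Ackermann-hard for each flexible type with exactly one;*

*(c) EXPSPACE-complete for the flexible type with two repeatable snap actions.*

*Proof sketch (Appendix D has the full proof).* Instantaneous actions simulate a finite control. Running instances of fixed actions form a FIFO queue. Running instances of an action with a non-repeatable snap action form a possibly unreliable counter, which the invariant tests for zero. ∎

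In cases (a) and (b), no primitive recursive translation into timed automata can preserve solvability in both directions.

## 6 Discussion

We have strengthened the main theorem of [15] to an equivalence, for a different encoding into the same kind of automata, and determined which types of action need an overlap bound. The set convention lets two simultaneous starts consume a resource only once, which a modeller may not intend. However, every plan valid under the counting convention is valid under the set convention. A certificate of unsolvability for the latter therefore serves both.

Earlier timed automata encodings include those of Heinz et al. [9] and Gigante et al. [8], and the slot monitor follows their use of clocks to time running actions. Gigante et al. prove propositional planning PSPACE-complete without self-overlap. With self-overlap, they prove it EXPSPACE-complete under $\epsilon$-separation and undecidable under non-zero separation. Rintanen [13] had shown EXPSPACE-completeness over discrete time. Corollary 1(b) is a version of the upper bound of [8] for the present formalism, and Theorem 3(a) is a version of their undecidability result. Micheli et al. [11] compile numeric temporal planning exactly into PDDL+, again without self-overlap. We know of no earlier exact timed automata encoding that allows unlimited self-overlap under non-zero separation.

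That non-singular intervals restore decidability, by allowing timing obligations to be grouped, is the insight of Alur, Feder and Henzinger [2] for the logic MITL. Recent translations of MITL with past also represent groups of events or obligations by a few clocks [3,10]. Our observation is that repeatability reduces the matching of starts with ends to conditions of this kind. The batch monitor checks the future and past conditions with one pair of clocks per batch. The deformation of time used for Theorem 2 is a known technique; see [4,5].

Unlike the results of [15], ours have not been checked in a theorem prover or evaluated experimentally. We also leave open whether the two Ackermann-hard cases are decidable.

## References

1. R. Alur, D. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.
2. R. Alur, T. Feder, T. Henzinger. The benefits of relaxing punctuality. *J. ACM* 43, 1996.
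3. S. Akshay, P. Contractor, P. Gastin, R. Govind, B. Srivathsan. TEMPORA: Efficient verification of metric temporal properties with past in pointwise semantics. arXiv:2510.14699.
4. B. Bérard, A. Petit, V. Diekert, P. Gastin. Characterization of the expressive power of silent transitions in timed automata. *Fundam. Inform.* 36, 1998.
5. M. Bojańczyk, S. Lasota. A machine-independent characterization of timed languages. ICALP 2012.
6. D. Brand, P. Zafiropulo. On communicating finite-state machines. *J. ACM* 30, 1983.
7. M. Fox, D. Long. PDDL2.1: An extension to PDDL for expressing temporal planning domains. *JAIR* 20, 2003.
8. N. Gigante, A. Micheli, A. Montanari, E. Scala. Decidability and complexity of action-based temporal planning over dense time. *Artif. Intell.* 307, 2022.
9. A. Heinz, M. Wehrle, S. Bogomolov, D. Magazzeni, M. Greitschus, A. Podelski. Temporal planning as refinement-based model checking. ICAPS 2019.
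10. H.-M. Ho, S. N. Krishna, K. Madnani, R. Majumdar, P. Pandya. MightyPPL: Verification of MITL with past and Pnueli modalities. arXiv:2510.01490.
11. A. Micheli, E. Scala, A. Valentini. Compiling temporal numeric planning into discrete PDDL+. ICAPS 2026; arXiv:2603.12188.
12. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
13. J. Rintanen. Complexity of concurrent temporal planning. ICAPS 2007.
14. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
15. D. Wang, M. Abdulaziz. Formally verified certification of unsolvability of temporal planning problems. arXiv:2510.10189.
16. S. Wimmer, J. von Mutius. Verified certification of reachability checking for timed automata. TACAS 2020.

## Appendix A. Proof of Theorem 1

In the three lemmas we fix an action $a$ and write $J,l,u,w$ for $J_a,l_a,u_a,w_a$. An instance $(a,s,e)$ *covers* the time $t$ if $s<t\le e$.

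**Lemma 1.** *Take $n$ instances of $a$. Sort their start times as $s_1\le\dots\le s_n$ and, separately, their end times as $e_1\le\dots\le e_n$. Then $e_i-s_i\in J$ for each $i$, and every time in $(s_i,e_i]$ is covered by one of the instances.*

*Proof.* By counting, some instance owns both one of the first $i$ ends and one of the last $n-i+1$ starts. Its duration is at most $e_i-s_i$. Likewise, some instance owns one of the first $i$ starts and one of the last $n-i+1$ ends. Its duration is at least $e_i-s_i$, and it covers $(s_i,e_i]$. Both durations lie in the interval $J$, so $e_i-s_i$ does too. ∎

A *call sequence* is a finite sequence of Start and End calls at non-decreasing times, with Starts first at equal times. An *execution* of a monitor performs these calls, meets all requirements, and finishes empty. It is *busy at* $t$ if the monitor is non-empty after the calls at times strictly before $t$.

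**Lemma 2.** *Take a list of instances of $a$ that respects $k_a$. Form the call sequence with one Start and one End for each instance, at its start and end times. The monitor has an execution on this sequence that is busy only at covered times.*

*Proof.* For the slot monitor, give each instance a free slot at its start and release that slot at its end. At time $t$, all instances holding or requesting a slot have $s\le t\le e$. So $k_a$ slots suffice, and the claim follows.

For the batch monitor, sort the times as in Lemma 1. Since $s_i\le e_i$, the $i$-th Start precedes the $i$-th End. Place a *break* between indices $i$ and $i+1$ if
$$s_{i+1}-s_i\ge w,\qquad\text{or}\qquad e_{i+1}-e_i\ge w,\qquad\text{or}\qquad e_i<s_{i+1}.\tag{1}$$
The batches are the maximal blocks of indices without a break. A block $i,\dots,j$ is appended at the $i$-th Start, joined by Starts $i+1,\dots,j$, and closed at the $j$-th End. It is thus the newest batch at each of its Starts and the oldest at each of its Ends.

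*Guards.* At the first End of the block, $f=e_i-s_i$. When it is closed, $g=e_j-s_j$. Both values lie in $J$ by Lemma 1. Every other guard compares with $w$ the gap between successive starts or successive ends of the block. These guards hold because the block has no break.

*Busy times.* If this batch makes the monitor busy at $t$, then $s_i<t\le e_j$. Take the least $h\in\{i,\dots,j\}$ with $e_h\ge t$. If $h=i$, then $s_h<t$. Otherwise $s_h\le e_{h-1}<t$, as there is no break before $h$. In both cases $t\in(s_h,e_h]$, so $t$ is covered by Lemma 1.

*Capacity.* Suppose that $r$ batches are in the queue just after a Start at time $t$. They are consecutive blocks, separated by $r-1$ breaks. At such a break, between $h$ and $h+1$, Start $h+1$ has been performed and End $h$ has not. Hence $s_{h+1}\le t\le e_h$, and the third alternative of (1) fails. By Lemma 1,
$$t-u\le s_h\le s_{h+1}\le t\le e_h\le e_{h+1}\le t+u .$$
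At most $\lfloor u/w\rfloor$ gaps of length at least $w$ between successive starts fit in $[t-u,t]$. The same holds for ends in $[t,t+u]$. Therefore $r\le2\lfloor u/w\rfloor+1$. ∎

**Lemma 3.** *For every execution of the monitor there is a list of instances of $a$ such that:*

1. *it respects $k_a$;*
2. *its sets of start times and end times are those of the Start and End calls;*
3. *the execution is busy at every covered time.*

*For the slot monitor, the events of the list correspond bijectively to the calls.*

*Proof.* For the slot monitor, take one instance for each occupation of a slot. The guard gives its duration. Since Starts come first, all instances with $s\le t\le e$ occupy slots together once the Starts at $t$ have been performed. So there are at most $k_a$ of them. The other claims are immediate.

For the batch monitor, we use the following fact.

> (∗) Let a finite non-decreasing sequence have steps smaller than $w$. If its first term is at most some element of $J$ and its last term is at least some element of $J$, then one of its terms lies in $J$.

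Indeed, otherwise the first term lies below $J$ and the last lies above it. Some step then goes from a value at most $l$ to a value at least $u$, which is impossible.

Consider a batch with Starts at $s_1\le\dots\le s_p$ and Ends at $e_1\le\dots\le e_q$. It is eventually closed, so $p,q\ge1$. Its guards ensure that successive starts and successive ends differ by less than $w$, and that $e_1-s_1\in J$ and $e_q-s_p\in J$.

For a start $s$ of the batch, $e_1-s\le e_1-s_1$ and $e_q-s\ge e_q-s_p$. By (∗), $e_j-s\in J$ for some $j$. For an end $e$ of the batch, $e-s_p\le e_q-s_p$ and $e-s_1\ge e_1-s_1$. By (∗), $e-s_i\in J$ for some $i$.

Take all instances $(a,s_i,e_j)$ with $e_j-s_i\in J$, for every batch. We have just shown property 2. Each instance covers only times in $(s_1,e_q]$, at which its batch makes the monitor busy, giving property 3. Property 1 is vacuous. ∎

*Proof of Theorem 1.* We first make three observations about the main loop.

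- Every round resets a clock: in step 4 if $\epsilon>0$, and in each monitor call if $\epsilon=0$. So step 1 says exactly that rounds take place at strictly increasing times. The trace of an accepting run is therefore its sequence of round times and chosen sets $B$.
- When $y_\beta$ is tested, it holds the time since the latest occurrence of $\beta$. So the interference tests in steps 3 and 4 succeed exactly when (V1) holds.
- Distinct members of $B$ do not interfere, so step 5 has the same result as applying them simultaneously. Each fluent is assigned at most once, so step 5 is enabled exactly when the successor state lies in $D$. Hence the precondition tests, step 5 and the final test of $G$ together check (V2). Step 2 of the round at $t_i$ is evaluated in $M_i$.

Now take a valid plan respecting $k$. Run one round for each $(t_i,B_i)$, with one monitor call for each event of each instance. Step 6 permits this by (V4). Resolve the monitors' choices by Lemma 2. Step 2 then tests $a_{\rm inv}$ only at times covered by an instance of $a$, where it holds by (V3). The remaining tests succeed by (V1) and (V2), and the monitors finish empty. This is an accepting run with the plan's trace.

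Conversely, take an accepting run and apply Lemma 3 to each monitor. The resulting instances form a plan that respects $k$ and has the trace of the run. It satisfies (V1) and (V2), since these depend only on the trace. If an instance of $a$ covers $t_i$, then the monitor of $a$ is busy at $t_i$, so step 2 has tested $a_{\rm inv}$ in $M_i$. This gives (V3). Finally, (V4) holds for slot monitors by step 6 and the bijection in Lemma 3, and for batch monitors by admissibility.

The clocks were counted in Section 3. ∎

## Appendix B. Proof of Corollary 1

(a) Put $k_a=\infty$ for flexible actions and $k_a=1$ for instantaneous ones. Overlapping instances of an instantaneous action are identical, and removing duplicates preserves validity. Now apply Theorem 1.

(b) By Theorem 1, it suffices to show that a valid plan with the fewest instances respects $k_a=2\lfloor u_a/\epsilon\rfloor+2$.

Order the occurrences of each snap action by time, breaking ties arbitrarily. Call an occurrence *redundant* if its predecessor is less than $\epsilon$ earlier. Suppose that both events of some instance are redundant, and delete that instance. Let $(\alpha,t)$ be either event. Its predecessor $(\alpha,t')$ belongs to another instance, so it remains.

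If $t'=t$, then $\alpha$ still occurs at $t$. If $t'<t$, then by (V1) no snap action interfering with $\alpha$ occurs in $[t',t]$. In particular $\alpha$ does not interfere with itself, so it has no numeric updates and deletes nothing that it adds. The propositions it writes therefore keep, through time $t$, the values it gave them at $t'$. Its occurrence at $t$ changes nothing.

The deletion thus leaves the state at every time unchanged, and it only removes requirements from (V1)–(V4). This contradicts minimality, so every instance has a non-redundant event.

Non-redundant occurrences of a snap action are at least $\epsilon$ apart. An instance of $a$ containing the time $t$ starts in $[t-u_a,t]$ and ends in $[t,t+u_a]$. Hence there are at most $2(\lfloor u_a/\epsilon\rfloor+1)$ such instances.

(c) A plan valid for $\Pi$ under either convention is valid for $\Pi^\eta$ under the set convention. Apply (a) to $\Pi^\eta$.

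In all three cases $C$ is at most exponential in the size of the input. ∎

## Appendix C. Proof of Theorem 2

Fix such a network. Choose a rational $\gamma>0$ such that all its clock constants lie in $\gamma\mathbb Z$, and a rational $\theta>\max_a u_a$.

**The plan.** We choose start times first. The end times depend on a small $\delta>0$, fixed afterwards.

- If $k_a<\infty$, take $k_a$ distinct starts in $(\theta-u_a,\theta)$. The instance starting at $p$ ends at $p+u_a$ if $a$ is fixed, and at $p+u_a-\delta$ if $a$ is flexible.
- If $k_a=\infty$, take $n=\lceil l_a/w_a\rceil$ groups of four starts $p_1<p_2<p_3<p_4$ in $(\theta-l_a,\theta)$, with gaps greater than $w_a$ between groups. This is possible because $(n-1)w_a<l_a$. The corresponding ends are
$$p_1+l_a+\delta,\quad p_2+l_a+\delta,\quad p_3+u_a-\delta,\quad p_4+u_a-\delta .$$

All constraints on the starts are strict. We can therefore take them to be rational, pairwise incongruent modulo $\gamma$, and incongruent to $0$ and $\theta$. Choose a rational $\delta>0$ so small that:

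- $\delta<w_a$ for every flexible $a$;
- all ends exceed $\theta$;
- the sets $U_p=(p-3\delta,p+3\delta)+\gamma\mathbb Z$, one for each start $p$, are pairwise disjoint and avoid $0$ and $\theta$.

The plan is valid and respects $k$. Its number of starts is the claimed bound.

**Each start can be moved to spoil the trace.** We show that every start $p$ has a replacement $p'\in\{p-2\delta,p+2\delta\}$ after which no valid plan respecting $k$ has the trace. The replacement preserves the order of the starts and keeps them in $(0,\theta)$.

Let $k_a<\infty$ and $p'=p-2\delta$. In a plan with the new trace, every instance of $a$ contains $\theta$, so there are at most $k_a$ of them. They must therefore use each of the $k_a$ start times and $k_a$ end times exactly once. By Lemma 1, the distance from $p'$ to the original end of $p$ lies in $J_a$. But this distance is at least $u_a+\delta$.

Let $k_a=\infty$, and drop the subscript $a$. The gaps between groups ensure that no end of $a$ lies strictly between $p_2+l+\delta$ and $p_3+u-\delta$.

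- After moving $p_1$ to $p_1+2\delta$, the end $p_1+l+\delta$ has no start in $[p_1+\delta-w,\,p_1+\delta]$.
- After moving $p_2$ to $p_2+2\delta$, this start has no end in $[p_2+2\delta+l,\,p_2+2\delta+u]$.
- After moving $p_3$ to $p_3-2\delta$, this start has no end in $[p_3-2\delta+l,\,p_3-2\delta+u]$.
- After moving $p_4$ to $p_4-2\delta$, the end $p_4+u-\delta$ has no start in $[p_4-\delta,\,p_4-\delta+w]$.

In each case some event cannot belong to any instance.

**Deforming a run.** Take an accepting run with the original trace and cut it at time $\theta$, splitting a delay if necessary. At the cut, each clock has a last reset time, which we take to be $0$ if it was never reset. If there are fewer clocks than starts, some $U_p$ contains none of these times.

Choose an increasing piecewise linear bijection $\varphi$ of $\mathbb Q$ that is the identity outside $U_p$, maps $p$ to $p'$, and satisfies $\varphi(t+\gamma)=\varphi(t)+\gamma$. For all times $r,t$ and integers $j$,
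$$t-r\bowtie j\gamma\iff\varphi(t)-\varphi(r)\bowtie j\gamma .$$
Apply $\varphi$ to the times of all transitions before the cut. This preserves guards and zero delays, so the result is still a run.

The map $\varphi$ fixes $0$, $\theta$ and every last reset time, so the configuration at the cut is unchanged. We may thus append the original suffix. Since $\varphi$ fixes every start other than $p$, this accepting run has the spoiled trace, a contradiction. ∎

## Appendix D. Proof of Theorem 3

We use three known results.

- Acceptance is undecidable for finite automata with one FIFO queue, starting and finishing empty [6].
- Acceptance is undecidable for machines with two counters, increments, decrements and zero tests, starting and finishing with zero counters [12].
- In a *lossy* counter machine, counters may also decrease spontaneously. Deciding whether a control state is reachable from the initial state with zero counters is Ackermann-hard when the number of counters is part of the input [14].

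### D.1 Simulating a finite control

Take a finite graph with an initial node $q_0$ and a final node $q_f$, and some durative *storage* actions. Each edge either *requests* a snap action of a storage action or *tests* a counter $c$.

A storage snap action $\alpha$ requires the proposition $\mathit{req}_\alpha$ and adds $\mathit{ack}_\alpha$. It does not interfere with itself, so it is repeatable. If the type demands a non-repeatable snap action, it also deletes $\mathit{req}_\alpha$.

An edge $r$ from $q$ to $q'$ gives two instantaneous actions. Their end snap actions are empty, and their starts are as follows.

| Edge | Action | Requires | Deletes | Adds |
|---|---|---|---|---|
| request $\alpha$ | $\mathit{open}_r$ | $\mathit{at}_q$ | $\mathit{at}_q$ | $\mathit{mid}_r,\mathit{req}_\alpha$ |
| | $\mathit{close}_r$ | $\mathit{mid}_r,\mathit{ack}_\alpha$ | $\mathit{mid}_r,\mathit{req}_\alpha,\mathit{ack}_\alpha$ | $\mathit{at}_{q'}$ |
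| test $c$ | $\mathit{open}_r$ | $\mathit{at}_q$ | $\mathit{at}_q,\mathit{ok}_c$ | $\mathit{mid}_r$ |
| | $\mathit{close}_r$ | $\mathit{mid}_r$ | $\mathit{mid}_r$ | $\mathit{at}_{q'},\mathit{ok}_c$ |

Initially exactly $\mathit{at}_{q_0}$ and all $\mathit{ok}_c$ hold. The goal is $\mathit{at}_{q_f}$.

In every state of a valid plan exactly one $\mathit{at}$ or $\mathit{mid}$ proposition holds, since distinct control actions applicable in such a state interfere. The plan therefore follows a path from $q_0$ to $q_f$, opening and closing each edge in turn.

A storage snap action $\alpha$ can occur only strictly between the opening and closing of an edge that requests it. This is because it needs $\mathit{req}_\alpha$ and interferes with the closing action. It occurs at least once in each such *window*, because closing needs $\mathit{ack}_\alpha$. If it is not repeatable, it occurs exactly once.

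Conversely, take any path from $q_0$ to $q_f$ with such numbers of storage events. Placing the control actions and storage events at strictly increasing times satisfies (V1), (V2) and (V4). To obtain a valid plan, it remains only to pair the storage events into instances that satisfy their durations and (V3).

### D.2 Fixed actions

Take a FIFO automaton. By tagging letters with the parity of their position, we may assume that along every path successive enqueued letters differ, and so do successive dequeued letters. For each letter $x$, introduce a storage action with duration $\{1\}$ and a true invariant. Enqueuing $x$ requests its start, and dequeuing $x$ requests its end.

In a valid plan, the end times are the start times shifted by $1$. Read in time order, the starts and the ends therefore spell the same word. Collapsing its maximal blocks of equal letters yields both the enqueued word and the dequeued word, so these agree. Moreover, the $j$-th dequeue window contains the ends of the instances started in the $j$-th enqueue window, so it comes later. The path is thus an accepting run.

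Conversely, schedule an accepting run event by event, with one storage event per window. Let $s_j$ be the time given to the $j$-th storage start, and place the $j$-th storage end at $s_j+1$. Place every other event after its predecessor and, if the queue is non-empty, before $s_j+1$ for the oldest pending $j$. This is always possible, since the deadlines $s_j+1$ increase strictly. Pairing the $j$-th start with the $j$-th end gives a valid plan. This proves (a).

### D.3 Flexible actions with a non-repeatable snap action

For each counter $c$, introduce a storage action with duration $[0,1]$ and invariant $\mathit{ok}_c$. An increment requests its start, and a decrement requests its end.

In a valid plan, let the value of $c$ be the number of starts so far minus the number of ends so far, with multiplicity. It is never negative, and it is finally zero. The proposition $\mathit{ok}_c$ is false in the state in which a test of $c$ is closed. By (V3), no instance is running then, so the value is zero.

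Conversely, given a path and event counts with these properties, place all events in $[0,1]$. Pair the $i$-th start of each storage action with its $i$-th end. All durations are permitted and no instance runs during a test of its counter, so the plan is valid.

Plans therefore correspond to accepting runs in which an increment adds exactly $1$ if the start is not repeatable, and any positive amount otherwise. Decrements depend on the end in the same way. There are three cases.

- *Neither is repeatable.* The counters are exact, so solvability is undecidable.
- *Only the end is repeatable.* Given a lossy machine, add a decrement loop for every counter at every node. The loops simulate all losses and can empty the counters at $q_f$. Conversely, an oversized decrement is a decrement followed by a loss. So a plan exists exactly when the lossy machine reaches $q_f$.
- *Only the start is repeatable.* Take the graph of the previous case and reverse its edges. Exchange increments with decrements, and $q_0$ with $q_f$. Its accepting runs are the reversals of those in the previous case.

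This proves (b).

### D.4 Flexible actions with repeatable snap actions

Membership in EXPSPACE follows from Corollary 1(a).

For hardness, take an exponential-space Turing machine and an input. The standard queue simulation gives, in polynomial time, a FIFO automaton that guesses a tape length, loads the padded input, and rotates the tape through its queue. It accepts only if the machine does. If the machine accepts, the automaton has an accepting run consisting of $K$ enqueues, then pairs of a dequeue and an enqueue, then $K$ dequeues. Here $K$ is a sufficient tape length, computable in binary in polynomial time.

Use the construction of D.2, with duration $[4K-1,4K]$ for the letter actions. Add one counter as in D.3, but with duration $[2,3]$, to serve as a timer. After every enqueue edge, insert an increment, a decrement and a test of this counter. Make all storage snap actions repeatable.

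In a valid plan, the tests force every timer instance to start and end within one such triple of edges. Successive enqueue windows are therefore at least $2$ apart. Letter durations vary by at most $1$, so all instances started in one enqueue window end before any instance started in the next one ends. The ends thus spell the enqueued word with letters repeated. As in D.2, the path is an accepting run.

Conversely, take an accepting run of the shape above. Place the $j$-th letter start at $4j$, the following timer instance on $[4j+\tfrac12,\,4j+\tfrac52]$, and the $j$-th letter end at $4(j+K)-1$. These times follow the order of the run and satisfy all durations. Inserting the control actions in the gaps gives a valid plan. This proves (c). ∎
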